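# Optimal Steady Flows in the Multi-Layer SIS Model: Districts and Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the layered networked susceptible-infected-water-susceptible (SIWS) model, a flow moves the pathogen between infrastructure compartments without creating or destroying it. We ask which flow minimizes the endemic level, assuming that the pathogen decays in every compartment. First, we show that every nonnegatively weighted sum of endemic levels is quasi-concave in the rate of each single pipe. Second, we consider steady volume-preserving flows with unrestricted rates. If the pipe layout is a block graph, such as a tree or a complete graph, then the infimum of every such sum is given by a *districting*: a partition into mutually isolated, perfectly mixed districts. So are both extremes of the reproduction number. Third, we show that this characterizes block graphs. On any other layout there are parameters for which a circulation eradicates the disease while every districting leaves nearly everyone infected. Fourth, we prove that deciding whether some steady volume-preserving flow brings the reproduction number below one is NP-complete. Finally, we exhibit a periodic volume-preserving flow that eradicates a disease which no steady one can.

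## I. Introduction

A water network can dilute a pathogen, carry it to a treatment plant, or deliver it to a community that would otherwise have been spared. Opening one valve may do all three. It is therefore unclear how such a network should be operated while a disease is endemic.

Tien and Earn [1] coupled an epidemic model to a water compartment, and Liu et al. [2] studied a networked SIS model with one shared resource. Paré et al. [3] replaced the single resource by a network of compartments joined by a flow. For a fixed flow, they found the epidemic threshold and proved that the endemic state is unique and globally stable. They also showed that the infrastructure raises the endemic level. Caiza, Qin and Paré [4] recently used geometric programming to allocate transmission and healing rates in this model. Neither paper optimizes the flow.

In related patch models, the reproduction number decreases when the movement of the infected is uniformly accelerated [5], [6]. The effect of network structure on an approximate reproduction number is analyzed in [7], [8], and flows are optimized numerically in [9]. The equilibrium is harder to treat, because it need not move with the reproduction number [10]. The complete classifications known to us of its response to movement, for infection size or for biomass, concern two patches [11], [12].

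We ask the following question. If contacts, exposure, shedding and decay are all fixed, what is the best that the flow alone can achieve? On a complete layout this is a nonconvex problem over a cone of dimension $(m-1)^2$, where $m$ is the number of compartments. We reduce it exactly to a finite problem, and determine the layouts on which that reduction is valid.

*Paper Contributions:* Our main results assume positive decay rates and are as follows.

1. Every nonnegatively weighted sum of endemic levels is quasi-concave along every rank-one change of the flow, in networks of any size; see Theorem 1.
2. On a block graph, the endemic state of any steady volume-preserving flow is, in all coordinates at once, at least a convex combination of the endemic states of districtings. For symmetric flows this holds on every layout; see Theorem 2.
3. On every layout that is not a block graph, there are parameters for which a circulation eradicates the disease, while every districting has prevalence arbitrarily close to one; see Theorem 3.
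4. Deciding whether a steady volume-preserving flow can make the reproduction number less than one is NP-complete on complete layouts; see Theorem 4.
5. With three compartments, a periodic volume-preserving flow can succeed where all steady ones fail; see Theorem 5.

We also reduce the problem to a finite one, on every layout, for flows that need not preserve volume (Proposition 1). When transmission is reciprocal, we show that the single district decides whether volume-preserving flows can eradicate the disease, except at criticality (Proposition 2).

*Paper Organization:* Section II gives the model and the questions. Section III describes the optimal steady flows, and Section IV treats eradication. Section V contains a worked example and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$. The vectors $\mathbf 0$, $\mathbf 1$ and $e_j$ are the zero, all-ones and $j$th unit vectors. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. The spectral radius is denoted by $\rho$.

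## II. The Model

### A. The layered networked SIWS model

For $n\ge1$ groups and $m$ compartments, the model of [3] is

$$
\begin{aligned}
\dot x&=-Dx+(I-\operatorname{diag}(x))(Bx+B_ww),\\
\dot w&=(A-D_w)w+C_wx .
\end{aligned}\tag{1}
$$

The state $z=(x,w)$ lies in $\mathcal D=[0,1]^n\times[0,\infty)^m$. Here $x_i$ is the infected fraction of group $i$ and $w_j$ is the contamination of compartment $j$. The matrices $B$, $B_w$ and $C_w$ describe contact, exposure and shedding.

The matrix $A$, called $A_w$ in [3], is a *flow*: its off-diagonal entries are nonnegative and $\mathbf 1^\top A=\mathbf 0^\top$. The entry $A_{jk}$ is the rate from $k$ to $j$. Flows are constant in time unless stated otherwise.

A flow is *balanced*, or volume-preserving, if also $A\mathbf 1=\mathbf 0$. Symmetric flows are balanced. They are the nonnegative combinations of the two-way pipes

$$E_{jk}=-(e_j-e_k)(e_j-e_k)^\top .$$

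A *layout* is an undirected graph $\mathcal G$ on $[m]$. A flow is *on* $\mathcal G$ if $A_{jk}=0$ for all distinct nonadjacent $j,k$. The layout is a *block graph* if the vertices of each cycle are pairwise adjacent. A *districting* of $\mathcal G$ is a partition $\Pi$ of $[m]$ into sets, called districts, that induce connected subgraphs.

A flow *eradicates* the disease if every solution in $\mathcal D$ tends to $\mathbf 0$.

### B. Problem Statements

We address the following questions.

- (i) How does the endemic state respond to a single pipe?
- (ii) Which steady flows on a given layout minimize the endemic level?
- (iii) How hard is it to decide whether a steady balanced flow can eradicate the disease?
- (iv) Can a time-varying balanced flow do better?

### C. Positivity Assumptions

The following is assumed throughout.

**Assumption 1.** The matrices $D$ and $D_w=\operatorname{diag}(\delta^w_j)$ are positive diagonal, and $B,B_w,C_w\ge0$.

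We do not assume irreducibility, since closing pipes can destroy it.

For any flow, $D_w-A$ has nonpositive off-diagonal entries and positive column sums, so its inverse exists and is nonnegative. Define

$$K(A)=(D_w-A)^{-1},\qquad N(A)=D^{-1}\big(B+B_wK(A)C_w\big),\qquad R(A)=\rho(N(A)).\tag{2}$$

Since $\mathbf 1^\top D_wK(A)=\mathbf 1^\top$, the matrices $K(A)$ are uniformly bounded.

Put $g(x)_i=x_i/(1-x_i)$. The equilibria of (1) are the solutions of $g(x)=N(A)x$ and $w=K(A)C_wx$. The next lemma collects standard facts going back to [13]. A proof is in the Appendix.

**Lemma 1.** *For $N\ge0$, the set $\{x\in[0,1)^n: g(x)\le Nx\}$ has a greatest element $\xi(N)$, which satisfies $g(\xi)=N\xi$. Moreover:*

1. *$\xi(N)$ is continuous in $N$;*
2. *$\xi(N)=\mathbf 0$ if and only if $\rho(N)\le1$;*
3. *$\xi_i(N)\ge1-1/N_{ii}$ whenever $N_{ii}\ge1$;*
4. *if $N\gg0$, every nonzero solution of $g(x)=Nx$ in $[0,1)^n$ equals $\xi(N)$.*

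Thus (1) has a greatest equilibrium $\hat z(A)=(\hat x,\hat w)$, given by

$$\hat x=\xi(N(A)),\qquad \hat w=K(A)C_w\hat x.\tag{3}$$

It bounds all solutions asymptotically. Indeed, (1) is cooperative on $\mathcal D$, and its vector field is negative at $(\mathbf 1,\lambda K(A)(C_w\mathbf 1+\mathbf 1))$ for $\lambda\ge1$. The solution from that point decreases to an equilibrium, and for large $\lambda$ it dominates any given solution [14, Ch. 3]. Hence $\limsup_{t\to\infty} z(t)\le\hat z(A)$, and $A$ eradicates the disease exactly when $R(A)\le1$.

In the irreducible case, $\hat z(A)$ is the attracting state of [3, Theorems 1 and 2]. The reproduction number of [3] then exceeds one exactly when $R(A)$ does. We use $R$ because it does not count passage through a pipe as a new generation.

**Remark 1.** Balance is incompressibility for compartments of equal volume. If $w_j$ is instead the amount of pathogen in a volume $\nu_j$, the condition is $A\nu=\mathbf 0$. Multiplying $A$, $D_w$ and $B_w$ on the right by $\operatorname{diag}(\nu)$ gives a balanced flow with the same $N$, $R$ and $\hat x$.

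## III. Analysis of the Optimal Steady Flows

### A. The Effect of a Single Pipe

**Theorem 1.** *Let $A^0$ and $A^1$ be flows with $\operatorname{rank}(A^1-A^0)\le1$, and let $A^\theta=(1-\theta)A^0+\theta A^1$. For each $\theta\in[0,1]$ there is $t\in[0,1]$ such that*

$$\hat z(A^\theta)\ \ge\ (1-t)\,\hat z(A^0)+t\,\hat z(A^1).$$

*Moreover, $R(A^\theta)$ lies between $R(A^0)$ and $R(A^1)$.*

*Proof:* See Appendix. □

Applied to subintervals, the theorem shows that $\theta\mapsto c^\top\hat z(A^\theta)$ is quasi-concave for every $c\ge\mathbf 0$. As a one-way or two-way pipe is opened, the prevalence in a group may rise and then fall, but it cannot fall and then rise. This answers Question (i).

**Corollary 1.** *Let $\mathcal P_1,\dots,\mathcal P_L$ be polytopes of flows, such that any two members of the same polytope differ by a matrix of rank at most one. Call a sum of vertices, one from each polytope, an extreme setting. Then for each $A\in\mathcal P_1+\dots+\mathcal P_L$, the vector $\hat z(A)$ dominates a convex combination of the values of $\hat z$ at extreme settings. Also, $R(A)$ lies between the least and greatest values of $R$ at extreme settings.*

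*Proof:* A point of $\mathcal P_l$ that is not a vertex lies on a segment whose endpoints belong to faces of lower dimension. Apply Theorem 1 to that segment with the other summands fixed, and induct. □

Thus, if pipe rates vary independently in bounded intervals, some optimal setting has every rate at an endpoint. For spectral radii of matrices with independently chosen columns, optimality of vertices is well known [15]. Corollary 1 gives it for the nonlinear equilibrium.

### B. Optimality of Districts

For a districting $\Pi$, define

$$(K_\Pi)_{jk}=\begin{cases}1\big/\sum_{l\in S}\delta^w_l,& j,k\text{ lie in the same district }S,\\ 0,&\text{otherwise.}\end{cases}$$

Define $N_\Pi$, $R_\Pi$ and $\hat z_\Pi$ by putting $K_\Pi$ in place of $K(A)$ in (2) and (3). Each district then acts as one shared resource. The next lemma shows that districtings are limits of fast mixing.

**Lemma 2.** *Let $A$ be a symmetric flow whose graph has connected components $\Pi$. As $T\to\infty$, we have $K(TA)\to K_\Pi$, and hence $R(TA)\to R_\Pi$ and $\hat z(TA)\to\hat z_\Pi$.*

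*Proof:* The matrices $K(TA)$ are bounded and block diagonal, and $AK(TA)=(D_wK(TA)-I)/T\to0$. So column $k$ of any limit point $K$ is constant on the district of $k$ and zero elsewhere. The identity $\mathbf 1^\top D_wK=\mathbf 1^\top$ determines the constant. □

**Theorem 2.** *Let $A$ be a flow on $\mathcal G$. Suppose that either (a) $A$ is symmetric, or (b) $A$ is balanced and $\mathcal G$ is a block graph. Then there is a probability vector $\mu$ on the districtings of $\mathcal G$ such that*

$$\hat z(A)\ \ge\ \sum_\Pi\mu_\Pi\,\hat z_\Pi .\tag{4}$$

*Furthermore,*

$$\min_\Pi R_\Pi\ \le\ R(A)\ \le\ \max_\Pi R_\Pi .\tag{5}$$

*Proof:* See Appendix. □

The same weights $\mu$ serve every group and every compartment. Combining Theorem 2 with Lemma 2 gives the following.

**Corollary 2.** *Let $A$ range over the balanced flows on a block graph, or over the symmetric flows on any layout. For every $c\ge\mathbf 0$,*

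$$\inf_A\ c^\top\hat z(A)=\min_\Pi\ c^\top\hat z_\Pi .$$

*Some such flow has $R(A)<1$ if and only if some districting has $R_\Pi<1$. Every such flow eradicates the disease if and only if every districting has $R_\Pi\le1$.*

In particular, when any two compartments may be joined, the optimum can be approached using at most $m-1$ two-way pipes. Directed circulation and partly open valves bring no further benefit.

### C. Other Layouts

The hypothesis on the layout in Theorem 2(b) cannot be weakened.

**Theorem 3.** *Suppose that $\mathcal G$ is not a block graph. For every $n\ge1$ and $\varepsilon\in(0,1)$, there are parameters such that:*

1. *every districting of $\mathcal G$, and every symmetric flow on $\mathcal G$, has $\hat x\ge(1-\varepsilon)\mathbf 1$;*
2. *some balanced flow on $\mathcal G$ has $R<1$.*

*Proof:* See Appendix. □

The successful flow is a loop from a treatment plant through supply mains to a well, and back through sewers. Theorems 2 and 3 show that districtings answer Question (ii) for balanced flows, for all parameter values, exactly when the layout is a block graph.

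### D. Flows That Are Not Balanced

The model of [3] also admits flows that concentrate the pathogen. A *rooted districting* is a districting with one chosen root in each district. It represents draining each district into its root. Its matrix $K$ has $K_{jk}=1/\delta^w_j$ if $j$ is the root of the district containing $k$, and $K_{jk}=0$ otherwise. As before, (2) and (3) define its $R$ and $\hat z$.

**Proposition 1.** *For every layout $\mathcal G$ and every flow $A$ on $\mathcal G$, inequalities (4) and (5) hold with rooted districtings in place of districtings. The matrix $K$ of each rooted districting is a limit of matrices $K(A)$ of flows on $\mathcal G$.*

*Proof:* See Appendix. □

## IV. Eradication Problem

### A. Steady Flows

By Corollary 2, a districting certifies that a subcritical flow exists. Finding one is nevertheless hard.

**Theorem 4.** *Given rational $D,D_w,B,B_w,C_w$ and the complete layout, it is NP-complete to decide whether some balanced flow has $R(A)<1$. It is NP-hard to decide whether some balanced flow eradicates the disease.*

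*Proof:* See Appendix. □

This answers Question (iii). It contrasts with the allocation of transmission and healing rates, which has convex formulations [4].

### B. Time-Varying Flows

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are parameters with $n=2$ and $m=3$ such that every constant balanced flow has $\hat x_1+\hat x_2\ge1-\varepsilon$, while a periodic symmetric flow $A(t)$ eradicates the disease.*

*Proof:* See Appendix. □

In the construction, two wells need the same treatment plant but must not exchange water, so they use it in turn. This answers Question (iv). Away from criticality, such an advantage requires some asymmetry in transmission.

**Proposition 2.** *Suppose that $B=B^\top$, $C_w=B_w^\top$, and the layout is connected. Let $R_*$ be the reproduction number of the single district $[m]$. If $R_*<1$, some constant symmetric flow eradicates the disease. If $R_*>1$, no piecewise continuous balanced flow $A(t)$ does.*

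*Proof:* The first claim follows from Lemma 2. For the second, we use a logarithmic functional of Donsker–Varadhan type [16].

Put $b=B_w\mathbf 1$ and $d=\operatorname{tr}D_w$. Let $\zeta\ge\mathbf 0$ be a Perron vector of $D^{-1}(B+bb^\top/d)$, whose spectral radius is $R_*$. Set

$$\sigma=\frac{b^\top\zeta}{d},\qquad \omega=(\zeta,\sigma\mathbf 1),\qquad J=\begin{bmatrix}B-D&B_w\\B_w^\top&-D_w\end{bmatrix}.$$

Then $\omega^\top J\omega=(R_*-1)\zeta^\top D\zeta>0$.

A solution with $z(0)\gg\mathbf 0$ stays positive, and

$$\frac{d}{dt}\sum_i\omega_i^2\log z_i=\sum_{i,j}J_{ij}\,\omega_i^2\frac{z_j}{z_i}+\sigma^2\sum_{j,k}A_{jk}(t)\frac{w_k}{w_j}-\sum_{i\le n}\zeta_i^2(Bx+B_ww)_i .$$

The first term is at least $\omega^\top J\omega$, by symmetry and the arithmetic–geometric mean inequality. The second is nonnegative, by balance and the inequality $s\ge1+\log s$. If $z(t)\to\mathbf 0$, the third tends to zero. Then $\sum_i\omega_i^2\log z_i$ is eventually increasing, although it tends to $-\infty$. This is a contradiction. □

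## V. Example

Take $n=m=2$, $B=0$, $D=D_w=B_w=I$, $C_w=\operatorname{diag}(3,0)$ and $A=\kappa E_{12}$. With $s=\kappa/(1+2\kappa)$, the equilibrium equations give

$$R=3(1-s),\qquad \hat x_1=1-\frac1R,\qquad \frac{\hat x_2}{1-\hat x_2}=3s\,\hat x_1 .$$

| $\kappa$ | $R$ | $\hat x_1$ | $\hat x_2$ | $\hat x_1+\hat x_2$ |
|---|---|---|---|---|
| $0$ | $3$ | $2/3$ | $0$ | $2/3$ |
| $1$ | $2$ | $1/2$ | $1/3$ | $5/6$ |
| $\infty$ | $3/2$ | $1/3$ | $1/3$ | $2/3$ |

By Corollary 2, no balanced flow has $\hat x_1+\hat x_2<2/3$. Opening the valve to $\kappa=1$ lowers the reproduction number but raises the total prevalence above that of both districtings. Hence (4), unlike (5), has no counterpart as an upper bound.

## VI. Conclusion

We have shown that perfectly mixed districts give the least endemic level among steady balanced flows, for all parameters, precisely when the layout is a block graph. Symmetric flows and unrestricted flows admit finite reductions on every layout. On complete layouts, deciding whether a subcritical balanced flow exists is NP-complete, and periodic operation can outperform every steady balanced flow.

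We have not determined the optimal balanced flows on other layouts, or under capacity limits on directed circulations. The optimal time-varying flows are also unknown. Objectives that are not weighted sums, such as the largest prevalence among the groups, are a further direction.

## Appendix

### Proof of Lemma 1

Define the order-preserving map $F(x)_i=(Nx)_i/(1+(Nx)_i)$. The inequality $g(x)\le Nx$ is equivalent to $x\le F(x)$; call such an $x$ a subsolution. The iterates $F^k(\mathbf 1)$ decrease to a fixed point $\xi\ll\mathbf 1$, which dominates every subsolution. For $0<\lambda<1$,

$$g(\lambda\xi)_i<\lambda g(\xi)_i=(N\lambda\xi)_i\qquad\text{whenever }\xi_i>0.\tag{6}$$

1. Let $N_k\to N$. Every limit point of $\xi(N_k)$ is a fixed point of $F$, hence at most $\xi$. By (6), $\lambda\xi$ is a subsolution for $N_k$ when $k$ is large, so $\xi(N_k)\ge\lambda\xi$. Now let $\lambda\to1$.
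2. If $\xi\ne\mathbf 0$, then $N\xi=g(\xi)\ge(1+\eta)\xi$ for some $\eta>0$, so $\rho(N)>1$. If $\rho(N)>1$, a small positive multiple of a Perron vector is a subsolution.
3. The vector $(1-1/N_{ii})e_i$ is a subsolution.
4. A nonzero solution satisfies $\mathbf 0\ll x\le\xi$. Let $\lambda=\min_i x_i/\xi_i$, attained at $i$. If $\lambda<1$, then (6) gives $g(x)_i<(N\lambda\xi)_i\le(Nx)_i$, a contradiction. □

### Proof of Theorem 1

We may assume $B\gg0$. For the general case, replace $B$ by $B+\eta\mathbf 1\mathbf 1^\top$ and let $\eta\to0$, using Lemma 1(1) and a convergent subsequence of the weights $t$.

Write $A^1-A^0=pq^\top$ and $\hat z(A^\theta)=(x^\theta,w^\theta)$.

*Part 1: The reproduction number is monotone.* By the Schur complement formula,

$$\det\begin{bmatrix}\lambda D-B&-B_w\\-C_w&D_w-A^\theta\end{bmatrix}=\det(D)\,\det(D_w-A^\theta)\,\det\big(\lambda I-N(A^\theta)\big).$$

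The left side is affine in $\theta$, because the perturbation has rank at most one.

Suppose that $R(A^\theta)$ takes the same value $\lambda$ at two different values of $\theta$. Then $\lambda$ is an eigenvalue of every $N(A^\theta)$. The Perron root of a positive matrix is simple, so $\{\theta:R(A^\theta)=\lambda\}$ is open as well as closed in $[0,1]$. Thus the continuous function $\theta\mapsto R(A^\theta)$ is constant or injective. In either case it is monotone.

*Part 2: The flux does not reverse.* Put $a=q^\top w^0$ and $b=q^\top w^1$. We claim that $ab\ge0$.

Otherwise both endpoint equilibria are nonzero, and Part 1 gives $R(A^\theta)>1$ for all $\theta$. By continuity, $q^\top w^\tau=0$ for some $\tau$. Then $(x^\tau,w^\tau)$ is also a nonzero equilibrium for $A^0$. Lemma 1(4) gives $w^\tau=w^0$, so $a=0$, a contradiction.

*Part 3: Interpolation.* Fix $\theta$. Since $ab\ge0$, there is $t\in[0,1]$ with

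$$t(1-\theta)b=\theta(1-t)a .$$

Let $(x,w)=(1-t)(x^0,w^0)+t(x^1,w^1)$. The two endpoint equilibria satisfy

$$(D_w-A^\theta)w^0=C_wx^0-\theta a\,p,\qquad (D_w-A^\theta)w^1=C_wx^1+(1-\theta)b\,p .$$

By the choice of $t$, the multiples of $p$ cancel in the convex combination. Hence $w=K(A^\theta)C_wx$.

Each component of $g$ is convex, so

$$Dg(x)\le(1-t)Dg(x^0)+tDg(x^1)=Bx+B_ww .$$

Thus $g(x)\le N(A^\theta)x$, and Lemma 1 gives $x\le x^\theta$. Multiplying by $K(A^\theta)C_w\ge0$ gives $w\le w^\theta$. □

### Proof of Theorem 2

The following lemma is an infinitesimal version, respecting the layout, of the decomposition of a majorization into pairwise transfers [17].

**Lemma 3.** *Let $A$ be a balanced flow on a block graph $\mathcal G$, and let $w\ge\mathbf 0$. There is a symmetric flow $A'$ on $\mathcal G$ with $A'w=Aw$.*

*Proof:* A balanced flow is a nonnegative combination of unit flows around simple directed cycles, including cycles of length two. To see this, follow positive rates until a vertex repeats, subtract the smallest rate on the cycle found, and repeat.

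It therefore suffices to treat one unit cycle $Z$. If $j^-$ is the predecessor of $j$, then $(Zw)_j=w_{j^-}-w_j$ on the cycle, and $(Zw)_j=0$ elsewhere.

For $s\ge0$, let $\chi_s$ be the indicator vector of $U_s=\{j:w_j>s\}$. If $U_s$ contains all or none of the cycle, then $Z\chi_s=\mathbf 0$. Otherwise $U_s$ meets the cycle in maximal arcs. Each arc contributes $e_k-e_j$ to $Z\chi_s$, where $j$ is its first vertex and $k$ is the vertex just after its end. Note that $w_j>s\ge w_k$.

Since $w=\int_0^\infty\chi_s\,ds$, it follows that

$$Zw=\sum\phi_{jk}(e_k-e_j),\qquad\phi_{jk}\ge0,$$

where the sum runs over pairs of cycle vertices with $w_j>w_k$. These pairs are edges, because $\mathcal G$ is a block graph. As $E_{jk}w=(w_j-w_k)(e_k-e_j)$, we can take

$$A'=\sum\frac{\phi_{jk}}{w_j-w_k}\,E_{jk}.\qquad\square$$

*Part 1: Symmetric flows.* Write $A=\sum\kappa_{jk}E_{jk}$ over the edges of $\mathcal G$, and let $T\ge\max\kappa_{jk}$. Apply Corollary 1 to the segments $[0,T]E_{jk}$. The extreme settings are the flows $TA_{\mathcal E}$, where $\mathcal E$ is a set of edges and $A_{\mathcal E}=\sum_{\{j,k\}\in\mathcal E}E_{jk}$. So there is a probability vector $\mu(T)$ with

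$$\hat z(A)\ge\sum_{\mathcal E}\mu_{\mathcal E}(T)\,\hat z(TA_{\mathcal E}),\qquad \min_{\mathcal E}R(TA_{\mathcal E})\le R(A)\le\max_{\mathcal E}R(TA_{\mathcal E}).$$

Let $T\to\infty$ along a sequence on which $\mu(T)$ converges. Lemma 2 gives (4) and (5).

*Part 2: Balanced flows.* As in the proof of Theorem 1, we may assume $B\gg0$.

Let $\zeta\gg\mathbf 0$ be the Perron vector of $N(A)$, and apply Lemma 3 with $w=K(A)C_w\zeta$. Then $(D_w-A')w=C_w\zeta$, so

$$N(A')\zeta=N(A)\zeta=R(A)\zeta .$$

Hence $R(A')=R(A)$, and (5) follows from Part 1.

If $\hat z(A)=\mathbf 0$, then $R(A)\le1$. By (5), some districting has $R_\Pi\le1$, so $\hat z_\Pi=\mathbf 0$ and (4) holds.

If $\hat z(A)\ne\mathbf 0$, apply Lemma 3 with $w=\hat w(A)$ to obtain a symmetric flow $A''$. Then $\hat z(A)$ is a nonzero equilibrium for $A''$. Lemma 1(4) gives $\hat z(A'')=\hat z(A)$, and (4) follows from Part 1. □

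### Proof of Theorem 3

Choose a cycle of $\mathcal G$ through two nonadjacent vertices $a$ (the well) and $b$ (the plant), and orient it. Call the interior vertices of the arc from $b$ to $a$ *mains*. Call all remaining compartments, other than $a$ and $b$, *sewers*.

Fix $\alpha>(4m+3)/\varepsilon$ and put $\Theta=\alpha^3$. Define the decay rates and two vectors $u,v$ by the following table.

| compartment | $\delta^w_j$ | $u_j$ | $v_j$ |
|---|---|---|---|
| well $a$ | $1$ | $1$ | $1$ |
| plant $b$ | $\Theta$ | $0$ | $0$ |
| sewer | $\Theta$ | $2$ | $0$ |
| main | $\Theta$ | $0$ | $2$ |

Let $D=I$, $B=0$, $C_w=n^{-1}D_wu\mathbf 1^\top$ and $B_w=\varepsilon^{-1}\mathbf 1v^\top D_w$. For any flow or districting with matrix $K$, put $r=v^\top D_wKD_wu$. Then $N=(r/(\varepsilon n))\mathbf 1\mathbf 1^\top$. Thus $R=r/\varepsilon$, and $\hat x=(1-1/R)\mathbf 1$ whenever $R>1$.

*Part 1: Districtings.* Suppose that the district of $a$ contains $k$ sewers, $l$ mains and $\iota\in\{0,1\}$ plants. It is connected, and $a,b$ are nonadjacent, so $\iota\le k+l$. Keeping only the contribution of this district gives

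$$r\ \ge\ \frac{(1+2k\Theta)(1+2l\Theta)}{1+(k+l+\iota)\Theta}\ \ge\ 1 .$$

So $R_\Pi\ge1/\varepsilon$ for every districting. By Theorem 2(a), the same bound holds for every symmetric flow.

*Part 2: The loop.* Let $A=\alpha Z$, where $Z$ is the unit flow around the cycle, and put $w=K(A)D_wu$. Balance gives $K(A)D_w\mathbf 1=\mathbf 1$, so $\mathbf 0\le w\le2\cdot\mathbf 1$. On the cycle,

$$(\delta^w_j+\alpha)w_j=\delta^w_ju_j+\alpha w_{j^-}.$$

Following the cycle from $b$ to $a$, we obtain

$$w_b\le\frac{2\alpha}{\Theta},\qquad w_j\le\frac{2\alpha^2}{\Theta^2}\ \text{ for each main } j,\qquad w_a\le\frac1\alpha+\frac{2\alpha^2}{\Theta^2}.$$

Therefore

$$r=w_a+2\Theta\sum_{\text{mains }j}w_j\le\frac{4m+3}{\alpha}<\varepsilon ,$$

and $R(A)<1$. □

### Proof of Proposition 1

Let $\mathcal P_j$ be the simplex of flows on $\mathcal G$ that leave only compartment $j$, at total rate at most $T^j$. Its members differ only in column $j$. For large $T$ we have $A\in\sum_j\mathcal P_j$, so Corollary 1 applies.

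In an extreme setting, each compartment $j$ has either no outflow, or one outflow of rate $T^j$. The weak components of this directed graph form a districting. Each component contains either one vertex without outflow, or one directed cycle. Take as its root $r$ that vertex, or the vertex of least index on the cycle.

Fix such a graph and a compartment $k$, and let $w$ be column $k$ of the corresponding matrix $K$. It is bounded as $T\to\infty$ and supported on the component of $k$. Deleting the outflow of the root, if there is one, leaves a tree directed towards $r$.

For $j\ne r$, sum the equations defining $w$ over $j$ and all vertices upstream of $j$ in this tree. This gives

$$T^jw_j\le1\ \text{ if $j$ is not on the cycle},\qquad T^jw_j\le1+T^rw_r\ \text{ if it is}.$$

In the second case $j>r$. Hence $w_j\to0$ in both cases, and $\mathbf 1^\top D_ww=1$ gives $w_r\to1/\delta^w_r$.

So each extreme setting converges to a rooted districting, and we pass to the limit as in Part 1 of the proof of Theorem 2. Every rooted districting arises as such a limit, by directing a spanning tree of each district towards its root. □

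### Proof of Theorem 4

By Corollary 2, a districting with $R_\Pi<1$ is a certificate. It can be checked in polynomial time, since $R_\Pi<1$ exactly when $I-N_\Pi$ has a nonnegative inverse. So the first problem is in NP.

For hardness we use the following NP-complete problem [18]. The input consists of $n$ jobs, an acyclic precedence relation $\prec$, and a positive integer $h$. The question is whether the jobs can be assigned to three time slots, with at most $h$ jobs per slot, so that $j$ is strictly earlier than $k$ whenever $j\prec k$.

Create a group $j$ and a well $j$ for each job, together with three plants. Wells have decay rate $1$, and plants have decay rate $h+\frac14$. Let $D=I$, $B=0$, $B_w=[\,I\ \ 0\,]$ and $\Lambda=2\operatorname{tr}D_w$. The nonzero entries of $C_w$ are

$$(C_w)_{jj}=2,\qquad (C_w)_{kj}=\Lambda\ \text{ if } j\prec k .$$

Let $P$ be the compartment–district incidence matrix of a districting $\Pi$. Then $K_\Pi=P(P^\top D_wP)^{-1}P^\top$. Permuting factors cyclically gives $R_\Pi=\rho(Q)$, where

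$$Q=(P^\top D_wP)^{-1}P^\top C_wB_wP .$$

Draw an arc $S\to S'$ between districts, allowing $S=S'$, if $j\prec k$ for some wells $j\in S$ and $k\in S'$. Each arc gives $Q_{S'S}\ge2$. If there is a loop or a directed cycle, then $R_\Pi\ge2$.

Otherwise $Q$ is triangular in a suitable order. If $S$ has $n_S$ wells and $q_S$ plants, then

$$Q_{SS}=\frac{2n_S}{n_S+q_S(h+\frac14)} .$$

Since $q_S\le3$, we have $Q_{SS}\le1$ if and only if $n_S\le q_Sh$. In that case $q_S\ge1$, and so $Q_{SS}<1$. Hence the following are equivalent:

- $R_\Pi\le1$;
- $R_\Pi<1$;
- the district graph has no loop or directed cycle, and $n_S\le q_Sh$ for all $S$.

A feasible schedule yields such a districting: join the wells of each slot to one plant. Conversely, given such a districting, order the districts topologically and give each district $S$ the next $q_S$ slots. Its jobs fit in those slots and have no precedence relations among themselves.

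So if a schedule exists, Corollary 2 gives a balanced flow with $R<1$. If none exists, (5) gives $R>1$ for every balanced flow. Both hardness claims follow. □

### Proof of Theorem 5

Let $\gamma=1/20$, $D=I$, $B=0$, $B_w=[\,I\ \ 0\,]$, and

$$D_w=\operatorname{diag}(\gamma\varepsilon,\gamma\varepsilon,\Theta),\qquad C_w=\begin{bmatrix}\gamma&0\\ \Lambda&\gamma\\0&0\end{bmatrix},\qquad\Lambda=\frac{\operatorname{tr}D_w}{\varepsilon}.$$

Put $\bar x=(1,20\Lambda)$ and $f=C_w\bar x=(\gamma,2\Lambda,0)$. Since $\Lambda$ is affine in $\Theta$, we can choose $\Theta$ so large that

$$14e^{-\Theta/3}+9/\Theta\le1,\qquad f_2e^{-\Theta}\le f_1\le f_2.\tag{7}$$

*Part 1: Constant flows.* If $\{i\}$ is a district for some $i\in\{1,2\}$, then $(N_\Pi)_{ii}=1/\varepsilon$. Otherwise compartments 1 and 2 share a district, and $(N_\Pi)_{11}\ge\Lambda/\operatorname{tr}D_w=1/\varepsilon$.

By Lemma 1(3), every districting has $\hat x_1+\hat x_2\ge1-\varepsilon$. Theorem 2, applied to the complete layout, extends this bound to every constant balanced flow.

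*Part 2: A periodic flow.* Let $A(t)$ have period 4, with

$$A(t)=\Theta E_{13}\ \text{ on }[0,1),\qquad A(t)=\Theta E_{23}\ \text{ on }[2,3),\qquad A(t)=0\ \text{ otherwise}.$$

Let $\bar w$ solve $\dot{\bar w}=(A(t)-D_w)\bar w+f$ with $\bar w(0)=\mathbf 0$. We claim that, whenever the pipe of well $i\in\{1,2\}$ opens,

$$\bar w_i\le4f_i,\qquad \bar w_3\le f_i.\tag{8}$$

This holds at $t=0$. The bound on $\bar w_2$ also holds at $t=2$, because an isolated well $i$ grows at rate at most $f_i$.

Assume (8) at some opening, and put $V=3\bar w_i+2\bar w_3$. While the pipe is open,

$$\dot V\le3f_i-\Theta(\bar w_i+\bar w_3)\le3f_i-\Theta V/3 .$$

At time $s$ after the opening, we therefore have $V\le(14e^{-\Theta s/3}+9/\Theta)f_i$. By (7), $V\le15f_i$ throughout, and $V\le f_i$ at closing.

The well is then isolated for three time units, during which $\bar w_i\le4f_i$. The plant is isolated for one time unit, after which $\bar w_3\le f_ie^{-\Theta}\le f_1$. This proves (8) by induction. It also shows that $\bar w_i\le5f_i$ at all times, so

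$$B_w\bar w(t)\le\bar x/2\qquad\text{for all }t\ge0.$$

*Part 3: Eradication.* For a solution of (1) in $\mathcal D$, let

$$\ell=\max_i\ \limsup_{t\to\infty}\,x_i(t)/\bar x_i<\infty .$$

If $\ell'>\ell$, then $C_wx(t)\le\ell'f$ for large $t$. The transition matrix of $A(t)-D_w$ is nonnegative. It decays exponentially, because the column sums of $A(t)-D_w$ are at most $-\gamma\varepsilon$. Hence $\limsup_{t\to\infty}(w-\ell'\bar w)\le\mathbf 0$.

Since $\dot x_i\le-x_i+w_i$, Part 2 gives $\ell\le\ell'/2$. Letting $\ell'\downarrow\ell$ shows that $\ell=0$. Thus $x(t)\to\mathbf 0$, and consequently $w(t)\to\mathbf 0$. □
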